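\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Assumption}{Assumption}
\newtheorem{Algorithm}{Algorithm}
\newtheorem{Definition}{Definition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Problem}{Problem}
\newtheorem{Remark}{Remark}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\av}[1]{\langle #1\rangle}
\allowdisplaybreaks

\begin{document}
\title{Near-Optimal Delay from a Size-Independent Number of Static Problems: Coupled Queues with Time Sharing, Bounded Rates and Uniform Slack}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study average cost control of $K$ queues whose service rates are coupled, with any strength, through a common action. We assume i.i.d.\ disturbances that can be sampled, time sharing within a decision epoch, and a fixed stability margin at every queue. Rates, action costs and third moments of the arrivals are uniformly bounded. Under these assumptions we reduce the dynamic problem to the static \emph{network utility maximization} (NUM) problem of max-weight scheduling. Any feasible targets for the mean backlogs and action costs, even one for each queue, can be met simultaneously within a factor $1+\delta$ and an additive $\delta$. The policy solves $\exp(\poly(1/\delta))$ NUM problems per epoch, in $\poly(1/\delta)$ rounds, and neither number depends on $K$. It is produced with high probability by an offline stage whose number of NUM problems is logarithmic in the numbers of queues and targets. We also show that near-optimal control must in general solve the NUM problem approximately, that approximation is NP-hard without time sharing, and that an information radius of order $1/\delta$ can be necessary. We apply the reduction to planar $K$-pair interference networks with a peak power limit and path loss exponent above two. It gives an approximation scheme for delay-optimal power control, distributed in its online stage, that does not require weak interference.
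\end{abstract}

\section{Introduction}
A controller for a wireless network has to balance queueing delay against transmit power. The natural formulation is an average cost Markov decision process whose state is the vector of $K$ backlogs \cite{survey}. Solving the Bellman equation takes time exponential in $K$, and exact optimal control of general queueing networks is provably intractable \cite{PT}.

Two lines of work avoid the Bellman equation by solving one static NUM problem in each epoch. The first uses the backlogs as the weights of this problem \cite{TE,Neely}. It achieves optimal throughput. Its sharpest delay guarantees are asymptotic, and hold for example under heavy traffic with resource pooling \cite{Stolyar} or in the large-delay limit \cite{NeelyED}. Explicit mean delay constraints can be added, but the curse of dimensionality then returns in the number of constrained queues \cite{NeelyMod}. The second line takes the weights from an approximate value function. Zhang, Cui, Lau and Liu \cite{ZCLL} treat a weakly coupled system as a perturbation of $K$ separate queues, and pass the derivatives of per-flow fluid value functions to a distributed NUM algorithm. They estimate the error in the value function and demonstrate delay gains by simulation, but do not bound the cost of the resulting policy. Locality results for networked average-reward processes likewise rest on conditions that limit the interaction between agents \cite{Qu,Chak}.

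This paper asks whether the two ingredients of \cite{ZCLL}, per-flow fluid computations and a static NUM solver, are enough to come arbitrarily close to the true optimum. We show that, under the assumptions of Section II, they are enough, and that weak coupling is not needed. What matters is another feature of the model in \cite{ZCLL}: an epoch contains many slots, so actions can be time-shared within it. This makes the problem convex in the policy. Three difficulties stand between this convexity and an algorithm.

\begin{itemize}
\item \textbf{Challenge of the Infinite Horizon:} Backlogs are unbounded, and no size-independent mixing time is available for an optimal policy. We show that some mixture of blocks of lengths $2,4,\dots,2^J$, with $J$ independent of $K$, is nearly as good as any given policy, at all queues simultaneously.
\item \textbf{Challenge of the Price Range:} Our bound on the block length is exponential in $\poly(1/\delta)$, and so is the range of the marginal cost of backlog. We use a multiplicative per-flow update whose number of rounds is logarithmic in this range. Its errors amount to a small increase in the arrival rates, which the stability margin absorbs.
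\item \textbf{Challenge of Per-Queue Guarantees:} A small error on average over the queues can leave one queue unstable. We therefore split each price into a constant part, found offline in $O(\log K)$ iterations, and a fluctuating part, computed online at a cost per queue that does not depend on $K$.
\end{itemize}

The closest algorithmic work is on multistage convex stochastic programming. There, dynamic stochastic approximation has complexity exponential in the horizon \cite{LZ}, and the recent bound for stochastic dual dynamic programming in \cite{Leclere} is exponential in the state dimension. Cetin, Chen and Goldberg \cite{CCG} and Zhang and Jaillet \cite{ZJ} run a first-order method in the space of policies and evaluate its iterates only where needed, by recursive simulation, at cost $\exp(\poly(1/\delta))$ per decision. We borrow this device. Their results concern finite horizons, bounded decision sets, and explicit options or mirror steps on the actions. They do not treat long-run backlog, guarantees for each queue, or actions accessible only through a NUM solver. We also use scenario-wise multipliers \cite{RW}, composite mirror descent \cite{Duchi}, and multiplicative weights for constraints \cite{PST,CBL}.

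Our main result is Theorem \ref{thm:main}, which meets all feasible delay and power targets up to $\delta$ with a size-independent number of NUM problems per epoch. Thus, for bounded systems with time sharing and uniform slack, the subroutine that gives optimal throughput also gives near-optimal delay. Theorem \ref{thm:nec} gives three converse results, and Section IV treats interference networks. The constants are far too large for direct implementation. The result determines how the problem scales with $K$, and we make no claim about practical running times.

\section{System Model and Problem Formulation}
This section defines the queueing system, the dynamic and static problems, and the application example.

\subsection{Queueing System with Coupled Service}
There are $K$ queues, each with its own agent. The disturbances $z(1),z(2),\dots$ are i.i.d., and we can draw samples from their law. In epoch $t$, the disturbance determines the arrivals $a(t)=a(z(t))\in\R_+^K$ and a set $\U(z(t))$ of actions. We identify an action with its outcome $(r,g)$. Here $r\in\R^K$ is the net service offered and $g=(g_0,\dots,g_L)$ is a vector of action costs. The backlogs follow
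\begin{equation}\label{dyn}
x_k(t)=\left[x_k(t-1)+a_k(t)-r_k(t)\right]^+,\qquad x_k(0)=0 .
\end{equation}
A negative $r_k$ represents traffic forwarded to queue $k$ during the epoch. Arrivals at different queues may be dependent.

\begin{Assumption}[Time Sharing]\label{as:conv}
Each set $\U(z)$ is convex.
\end{Assumption}

\begin{Assumption}[Bounded Rates and Uniform Slack]\label{as:slack}
There are constants $B\ge 1\ge\eta>0$ such that $\U(z)\subseteq[-B,B]^K\times[0,B]^{L+1}$ and $\E a_k^3\le B^3$ for all $k$. Moreover, some measurable rule $z\mapsto(r^\circ,g^\circ)\in\U(z)$ satisfies $\E r_k^\circ\ge\E a_k+\eta$ for all $k$.
\end{Assumption}

The algorithm does not need to know this rule. No smoothness, sparsity or weakness of the coupling is assumed.

\subsection{Control Policy and Problem Formulation}
A \emph{policy} $\Omega$ chooses $(r(t),g(t))\in\U(z(t))$ as a measurable function of $z(1),\dots,z(t)$ and of independent randomness. This includes all centralized policies based on the backlogs. Let $\alpha_0,\dots,\alpha_L\in\R_+^K$ satisfy $\|\alpha_l\|_1\le1$, with all entries of $\alpha_0$ positive, and define
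\[
C_l(\Omega)=\limsup_{t\to\infty}\frac1t\sum_{s=1}^t\E^\Omega\left[\alpha_l\cdot x(s)+g_l(s)\right].
\]

\begin{Problem}[Constrained Average Cost Problem]\label{pr:dyn}
Given targets $\theta_1,\dots,\theta_L$, find a policy that nearly attains
\[
\theta_0=\inf\left\{C_0(\Omega):\ C_l(\Omega)\le\theta_l,\ l=1,\dots,L\right\}.
\]
We assume that $\theta_0<\infty$.
\end{Problem}

The case $L=0$ is weighted cost minimization. Taking $\alpha_l$ to be a unit vector and $g_l=0$ constrains the mean backlog, and hence the mean delay, of one queue.

\begin{Problem}[Static NUM Problem]
Given $z$, $w\in\R_+^K$ and $\nu\in\R_+^{L+1}$, maximize $w\cdot r-\nu\cdot g$ over $\U(z)$.
\end{Problem}

\begin{Definition}[NUM Solver]
A \emph{$\kappa$-solver} is a measurable, possibly randomized, procedure that returns a point of $\U(z)$ whose expected objective is within $\kappa(\|w\|_1+\|\nu\|_1)$ of the supremum. We only call it with $\nu_0=1$.
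\end{Definition}

\subsection{Application Example: $K$-Pair Interference Networks}\label{sec:ex}
We take the network of \cite{ZCLL}, with the epoch as the unit of time, and add a peak power limit $P$. The power gain from transmitter $j$ to receiver $k$ is $G_{kj}=\sigma_{kj}|H_{kj}|^2$. The coefficients $H_{kj}\sim\mathcal{CN}(0,1)$ are independent and are redrawn in each of the many slots of an epoch. An action is a power rule $H\mapsto p(H)\in[0,P]^K$. It consumes the powers $\E p_k(H)$ and offers any service $0\le r_k\le R_k$, where
\begin{equation}\label{rate}
R_k=\E\log\left(1+\frac{G_{kk}p_k(H)}{1+\sum_{j\ne k}G_{kj}p_j(H)}\right).
\end{equation}
Service in excess of the backlog is filled with padding. Such excess is forbidden in \cite{ZCLL}, so the policies we compete with include those of \cite{ZCLL} that respect the peak limit.

Although (\ref{rate}) is not concave in $p$, Assumption \ref{as:conv} holds. The slots of an epoch can be divided among several power rules, for instance according to the phase of $H_{11}$; see also \cite{RG}.

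Arrivals are independent across pairs, with means $\lambda_k$. The queue before service is $x_k(t-1)+a_k(t)$. By Little's law the mean delay is $W_k=1+\bar x_k/\lambda_k$, where $\bar x_k$ is the long-run mean of $x_k$. We write $\bar p_k$ for the long-run mean power. The objective in \cite{ZCLL} is
\begin{equation}\label{obj}
\sum_{k=1}^K\left(\beta_kW_k+\gamma_k\bar p_k\right),\qquad \beta_k,\gamma_k>0 .
\end{equation}

\section{Reduction to Static NUM Problems}
We first state the main result. We then reduce the infinite horizon to blocks, solve the block problem with per-flow prices, and assemble the policy. The section ends with the converse results.

\subsection{Main Result}
We count solver calls, samples of $z$, real arithmetic operations and \emph{per-flow updates}. A per-flow update is the convex program (\ref{update}) below. It involves one queue, and its size does not depend on $K$.

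\begin{Theorem}[Size-Independent Reduction]\label{thm:main}
Let Assumptions \ref{as:conv} and \ref{as:slack} hold, let $\delta,\xi\in(0,1)$, and suppose that a $\kappa$-solver is available for $\kappa=\delta\eta^2/(100B^2)$. There are numbers
\[
n\le\poly\left(\frac{B}{\delta\eta}\right),\qquad N\le\exp\left(\poly\left(\frac{B}{\delta\eta}\right)\right),
\]
depending only on $B,\eta,\delta$, with the following properties.
\begin{enumerate}
\item The offline stage of Algorithm \ref{alg:all} uses at most $N\log((K+L+1)/\xi)$ solver calls and samples. With probability at least $1-\xi$, it returns a policy $\Omega$ such that
\begin{equation}\label{guar}
C_l(\Omega)\le(1+\delta)\theta_l+\delta\qquad\text{for all } l=0,\dots,L .
\end{equation}
\item In each epoch, $\Omega$ uses at most $N$ solver calls and samples, and the calls form $n$ rounds of parallel calls. Each queue performs at most $N$ arithmetic operations and per-flow updates.
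\item The action of $\Omega$ depends only on the epoch index, on random bits and on the last $N$ disturbances.
\end{enumerate}
\end{Theorem}
\begin{proof}
See Appendix E.
\end{proof}

\begin{Remark}[Interpretation of Theorem \ref{thm:main}]
Since $L$ is arbitrary, the theorem approximates the whole achievable region of mean backlogs and costs, coordinate by coordinate. For fixed $B$, $\eta$ and $\delta$, the work per epoch is $O(1)$ NUM problems and $O(K)$ other operations. The bound is not uniform as $\eta\to0$. It is therefore of no use in heavy traffic, or when $K$ queues share a total rate that does not grow with $K$.
\end{Remark}

The construction uses the parameters
\begin{gather*}
A=\frac{B^3}{\kappa^2},\qquad D=3A,\qquad \Lambda=\frac{8D^2}{\kappa^3},\qquad J=\left\lceil\frac{4D\Lambda}{\kappa}\right\rceil,\qquad M=3\Lambda D\,2^J,\\
\tau=\frac{\kappa}{D^2},\qquad n=\left\lceil\frac{\log M}{\tau\kappa}\right\rceil,\qquad m=\left\lceil\left(\frac{3BM}{\kappa}\right)^2\right\rceil .
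\end{gather*}
For any service process, the \emph{truncated net input} is
\[
d_k(t)=\min\{a_k(t),A\}-r_k(t).
\]
It carries the same superscripts and subscripts as $r$. A scalar added to a vector is added to each entry. Note that $|d_k(t)+c\kappa|\le D$ for $0\le c\le5$.

\subsection{From the Infinite Horizon to Blocks}
Let $T\in\{2,4,\dots,2^J\}$. A \emph{block rule} is a policy for $T$ epochs. For $e\in\R^T$ write $\av{e}=\frac1T\sum_te(t)$.

\begin{Definition}[Per-Flow Block Cost]
Let $Y(0)=0$ and $Y(t)=[Y(t-1)+e(t)]^+$. The block cost of the input $e$ is
\[
F(e)=\frac1T\left(\sum_{t=1}^TY(t)+\Lambda Y(T)^2\right).
\]
\end{Definition}

If $\|e\|_\infty\le D$, then $0\le F(e)\le DM$. The next lemma shows that the terminal penalty pays for all the backlog carried into later blocks.

\begin{Lemma}[Concatenation of Blocks]\label{lem:stitch}
Apply a block rule in successive blocks, with independent randomness. If $\E\av{d_k+2\kappa}\le0$, then
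\[
\limsup_{t\to\infty}\frac1t\sum_{s=1}^t\E x_k(s)\le\E F(d_k+2\kappa)+\kappa .
\]
\end{Lemma}
\begin{proof}
See Appendix A.
\end{proof}

For a near-optimal policy we control only the first moment of the backlog, so the penalty need not be small at any prescribed block length. It is small, however, on average over the dyadic lengths. Put
\[
\theta_l^+=(1+\kappa)(\theta_l+2\kappa+\delta/2).
\]

\begin{Lemma}[Blocks of Bounded Length Suffice]\label{lem:horizon}
There are block rules $(r_j^*,g_j^*)$ of lengths $2^j$, $j=1,\dots,J$, such that $\E\av{d^*_{jk}+4\kappa}\le0$ for all $j,k$, and
\[
\frac1J\sum_{j=1}^J\E\left[\sum_k\alpha_{lk}F(d^*_{jk}+5\kappa)+\av{g^*_{jl}}\right]\le\theta_l^+\qquad\text{for all } l=0,\dots,L .
\]
\end{Lemma}
\begin{proof}
See Appendix B.
\end{proof}

\subsection{Per-Flow Fluid Prices}
For a known input, $F$ is the cost of one deterministic fluid queue. Its costate, or price, falls by at most one per epoch. Accordingly, define
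\[
\Y=\left\{y\in[0,M]^T:\ y(t)\le y(t+1)+1\text{ for } t<T\right\},\qquad \pi(y)=\frac{\left([y(T)-1]^+\right)^2}{4\Lambda}.
\]
Let $\KL(y\|y')=\sum_t\big(y(t)\log\frac{y(t)}{y'(t)}-y(t)+y'(t)\big)$. Given inputs $e^1,e^2,\dots\in\R^T$, the per-flow update is
\begin{equation}\label{update}
y^1=(1,\dots,1),\qquad y^{i+1}=\arg\max_{y\in\Y}\left\{\tau\left(y\cdot e^i-\pi(y)\right)-\KL(y\|y^i)\right\}.
\end{equation}

\begin{Lemma}[Per-Flow Duality and Regret]\label{lem:flow}
If $\|e\|_\infty\le D$, then
\begin{equation}\label{dual}
TF(e)=\max_{y\in\Y}\left\{y\cdot e-\pi(y)\right\}.
\end{equation}
Let $\bar e=\frac1n\sum_{i=1}^ne^i$. If $\|e^i\|_\infty\le D$ for all $i$ and $\|\bar e-\kappa\|_\infty\le D$, then
\begin{equation}\label{regret}
F(\bar e-\kappa)\le\frac1{nT}\sum_{i=1}^n\left(y^i\cdot(e^i+\kappa)-\pi(y^i)\right)+\kappa .
\end{equation}
\end{Lemma}
\begin{proof}
See Appendix C.
\end{proof}

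The prices in (\ref{update}) depend on the whole block, including its future. The NUM solver will therefore be given estimates of their conditional expectations. Let $\omega^i(t)$ be independent random seeds, and call
\[
\left(z(t),\omega^1(t),\dots,\omega^i(t)\right)_{t=1}^T
\]
a \emph{path of level $i$}. By induction on $i$, the following algorithm defines prices $y^i$ on every path of level $i-1$, and actions $(r^i,g^i)$ on every path of level $i$.

\begin{Algorithm}[Block Rule for Given Multipliers]\label{alg:block}
The inputs are $T$, $\nu\in\R_+^{L+1}$ and $v\in\R_+^K$. Let $h=\sum_l\nu_l\alpha_l$. Round $i=1,\dots,n$ has three steps.
\begin{itemize}
\item \textbf{Step 1 (Per-Flow Prices):} On a path of level $i-1$, queue $k$ obtains $y_k^i$ from (\ref{update}), with inputs $e^{i'}=d_k^{i'}+3\kappa$ for $i'<i$.
\item \textbf{Step 2 (Prediction):} In epoch $t$, use $\omega^i(t)$ to draw $m$ independent completions of the first $t$ entries of the path of level $i-1$. Evaluate $y_k^i(t)$ recursively on each completed path. Let $\hat y_k^i(t)$ be the average of the $m$ values.
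\item \textbf{Step 3 (NUM Problem):} Call the solver on $z(t)$, $\nu$ and $w_k=v_k+h_k\hat y_k^i(t)$, with fresh random bits from $\omega^i(t)$. Its output is $(r^i(t),g^i(t))$.
\end{itemize}
The action applied in epoch $t$ is $(r(t),g(t))=\frac1n\sum_i(r^i(t),g^i(t))$.
\end{Algorithm}

This action lies in $\U(z(t))$ by Assumption \ref{as:conv}. It uses no actual disturbance after epoch $t$, so the algorithm is a block rule.

\begin{Lemma}[Performance of the Block Rule]\label{lem:block}
For every block rule $(r^*,g^*)$ of length $T$, Algorithm \ref{alg:block} satisfies
\begin{multline*}
\E\left[\sum_kh_kF(d_k+2\kappa)+\nu\cdot\av{g}+v\cdot\av{d+3\kappa}\right]\\
\le\E\left[\sum_kh_kF(d^*_k+5\kappa)+\nu\cdot\av{g^*}+v\cdot\av{d^*+4\kappa}\right]+3\kappa\|\nu\|_1 .
\end{multline*}
\end{Lemma}
\begin{proof}
See Appendix D.
\end{proof}

\subsection{The Overall Policy and Its Distributed Implementation}
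It remains to choose the multipliers. Let $\mathcal E$ consist of a dummy index $\circ$, the indices $l=1,\dots,L$, and the pairs $(j,k)$ with $j\le J$ and $k\le K$. Set
\[
\Gamma=2DM,\quad V=\frac{2\Gamma J}{\kappa},\quad N_0=\left\lceil\Big(\frac{9\Gamma V}{\kappa}\Big)^2\log\frac{|\mathcal E|}{\xi}\right\rceil,\quad \tau_0=\frac1{4\Gamma}\sqrt{\frac{8\log|\mathcal E|}{N_0}},
\]
and $b_l=\min\{\theta_l^+,\Gamma\}+3\kappa$. The unknown number $b_0$ appears only in the analysis.

\begin{Algorithm}[Overall Policy]\label{alg:all}
The offline stage repeats Steps 1 and 2 for $s=1,\dots,N_0$. Step 3 is the online stage.
\begin{itemize}
\item \textbf{Step 1 (Multipliers):} Let $\rho^s$ be the probability vector on $\mathcal E$ proportional to $\exp(\tau_0\sum_{s'<s}\hat f^{s'})$. Set $\nu_0^s=1$, $\nu_l^s=V\rho_l^s$ for $l\ge1$, and $v^s_{jk}=V\rho^s_{(j,k)}$.
\item \textbf{Step 2 (Simulation):} For each $j$, simulate one block of Algorithm \ref{alg:block} with inputs $(2^j,\nu^s,v_j^s)$, and call its actions $(r_j,g_j)$. Compute
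\[
\hat c_l^s=\frac1J\sum_j\left(\sum_k\alpha_{lk}F(d_{jk}+2\kappa)+\av{g_{jl}}\right).
\]
Set $\hat f^s_\circ=0$, $\hat f_l^s=\hat c_l^s-b_l$ for $l\ge1$, and $\hat f^s_{(j,k)}=\av{d_{jk}+3\kappa}/J$.
\item \textbf{Step 3 (Online Control):} Run $J$ controllers in parallel. At the start of every block of length $2^j$, controller $j$ draws $s$ uniformly from $\{1,\dots,N_0\}$. It then follows Algorithm \ref{alg:block} with inputs $(2^j,\nu^s,v_j^s)$ and fresh seeds. In each epoch, apply the average of the $J$ actions.
\end{itemize}
\end{Algorithm}

In the online stage, the queues interact only inside the solver. Theorem \ref{thm:main} therefore has the following consequence.

\begin{Corollary}[Distributed Implementation]\label{cor:dist}
In the setting of Theorem \ref{thm:main}, let the agents be the nodes of a communication graph and share random bits. Suppose that each agent can observe and sample the part of $z$ that it uses. Suppose also that the solver takes $\ell$ rounds of messages between neighbors, with agent $k$ supplying $w_k$ and obtaining $r_k$ and its own control. Then the online stage takes $n\ell$ rounds per epoch, for every $K$.
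\end{Corollary}

Each message carries the data of up to $N$ parallel calls. The offline stage, which runs once, is not local.

\subsection{Converse Results}
\begin{Theorem}[Limits of the Reduction]\label{thm:nec}
The following hold for instances of Problem \ref{pr:dyn} without constraints.
\begin{enumerate}
\item \emph{The NUM problem cannot be avoided.} Take a NUM problem over a convex set bounded as in Assumption \ref{as:slack}, with $w>0$ and $\|w\|_1+\|\nu\|_1=1$, and let $\delta\le1/16$. There is an instance, with constants $2B$ and $\eta=1$, in which certain epochs offer the actions of this NUM problem. The actions of any policy satisfying (\ref{guar}), averaged over these epochs in the long run, solve the NUM problem with expected error at most $10B\sqrt\delta$.
\item \emph{Time sharing cannot be dropped.} Without Assumption \ref{as:conv}, it is NP-hard to estimate $\theta_0$ within some absolute constant. This holds even if $B=2$, $\eta=1/2$, and the NUM problem can be solved exactly in linear time.
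\item \emph{A polynomial radius is needed.} For all integers $\ell\ge1$ and $K>120\ell$, there is an instance on a cycle that satisfies both assumptions with $B=3$ and $\eta=1/2$, has $\theta_0\le1$, and has an exact one-round solver. In this instance, every policy whose agents see the current arrivals only within distance $\ell$ has $C_0\ge\theta_0+1/(6000\ell)$.
\end{enumerate}
\end{Theorem}
\begin{proof}
See Appendix F.
\end{proof}

By part 3, the number of rounds in Corollary \ref{cor:dist} cannot in general be reduced to $o(1/\delta)$.

\section{Distributed Solutions for Interference Networks}
We now return to Section \ref{sec:ex}. Throughout this section, $\E a_k^3\le B^3$ and $\lambda_k\ge1/B$ for all $k$, and $\sum_k\gamma_k\le B\sum_k\beta_k$. Some power rule that ignores the queues gives every pair a mean rate of at least $\lambda_k+\eta$. The agents share random bits. Constants may depend on $B$, $\eta$, $P$ and the parameters $c,\chi$ below, but not on $K$. Each conclusion holds with probability at least $1-\xi$ over the offline stage.

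\subsection{Planar Networks with Arbitrary Coupling Strength}
\begin{Corollary}[Planar Networks under Rayleigh Fading]\label{cor:plane}
Let pair $k$ have position $o_k\in\R^2$, with at most $c$ pairs in any unit square. Let $\sigma_{kj}\le c(1+|o_k-o_j|)^{-\chi}$ for all $k,j$, where $\chi>2$. For each $\delta\in(0,1)$, Algorithm \ref{alg:all} yields either of the following.
\begin{enumerate}
\item A policy whose cost (\ref{obj}) is at most $1+\delta$ times the centralized optimum.
\item Given delay and power targets $(W_k^*,p_k^*)_{k\le K}$ met by some centralized policy, a policy with $W_k\le(1+\delta)W_k^*$ and $\bar p_k\le p_k^*+\delta$ for every $k$.
\end{enumerate}
In each epoch, a pair performs $\exp(\poly(1/\delta))$ operations and uses online information only from within distance $\poly(1/\delta)$.
\end{Corollary}
\begin{proof}
See Appendix G.
\end{proof}

Here cross gains may exceed direct gains.

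\subsection{Weakly Coupled Networks with Arbitrary Topology}
Without geometry, weak coupling is still useful because it makes the NUM problem easy. We show this for a block fading variant. The gains $G_{kj}$ are now independent, are constant within an epoch, and form part of $z(t)$. The rate of a pair is $\min\{c,\log(1+\mathrm{SINR}_k)\}$, and power vectors can be time-shared within an epoch.

\begin{Corollary}[Fixed Weak Coupling under Bounded Fading]\label{cor:weak}
In this variant, let $G_{kk},\gamma_k\in[1/c,c]$ and $P\ge2ce^c$. Let $G_{kj}\le\sigma_{kj}$ for $j\ne k$, where the off-diagonal row and column sums of $\sigma$ are at most $\epsilon$. There is $\epsilon_0(c)>0$ such that, for all $\epsilon\le\epsilon_0(c)$ and all $\delta\in(0,1)$, Algorithm \ref{alg:all} minimizes (\ref{obj}) within a factor $1+\delta$. Each epoch takes $\poly(1/\delta)$ rounds of messages between interfering pairs, and $\exp(\poly(1/\delta))$ operations per pair and per nonzero $\sigma_{kj}$.
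\end{Corollary}
\begin{proof}
See Appendix G.
\end{proof}

\begin{Remark}[Comparison with the Perturbation Approach]
The threshold $\epsilon_0$ does not depend on $\delta$. At a fixed coupling, the loss can thus be made arbitrarily small, whereas the approximation error in \cite{ZCLL} is set by the coupling. The two static solvers use standard ideas, namely shifted grids \cite{HM} and interference pricing \cite{HBH}. The new step is the passage from these solvers to near-optimal delay.
\end{Remark}

\section{Summary}
For queueing systems with i.i.d.\ disturbances, time sharing, bounded rates and uniform slack, we reduced average cost control to a number of static NUM problems per epoch that is independent of the number of queues. The reduction holds at any coupling strength, meets per-queue targets up to a prescribed error, and turns a local solver into a local online policy. The required information radius is polynomial in $1/\delta$, and it must be at least linear in general. We have not determined whether the exponential dependence of $N$ on $1/\delta$ and $1/\eta$ is necessary.

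\section*{Appendix A: Proof of Lemma \ref{lem:stitch}}
We use two standard facts about an initially empty queue with input $e$. First, its content is $\max_{0\le s\le t}\sum_{u=s+1}^te(u)$, which is monotone, positively homogeneous and subadditive in $e$. Second, if the inputs are i.i.d.\ with mean at most $-\mu<0$, then Kingman's bound \cite{Kingman} gives, at every time,
\begin{equation}\label{king}
\E[\text{content}]\le\frac{\mathrm{Var}(e(1))}{2\mu}.
\end{equation}

Drop the index $k$ and let $e=d+2\kappa$. Then
\[
a-r=(e-\kappa)+\left([a-A]^+-\kappa\right),
\]
so $x\le x'+x''$, where $x'$ and $x''$ are the queues fed by the two terms. We have $\E[a-A]^+\le B^3/A^2\le\kappa/2$ and $\E([a-A]^+)^2\le B^3/A=\kappa^2$. By (\ref{king}), $\E x''\le\kappa$.

Consider one block. Let $Z$ and $Z'$ be the values of $x'$ at its start and end. Let $Y(t)$ be the queue in the definition of $F(e)$, and put $Y=Y(T)$, $S=\sum_te(t)$ and $c=\kappa T$. The pairs $(Y,S)$ are i.i.d.\ over blocks, and each is independent of the corresponding $Z$. The sum of the first $t$ inputs $e$ is at most $Y(t)$. Hence, at position $t$ of the block,
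\begin{equation}\label{carry}
x'(t)\le Y(t)+[Z-\kappa t]^+,\qquad\text{and also}\qquad Z'\le\max\{Y,\ Z+S-c\}.
\end{equation}
Moreover,
\[
\frac1T\sum_{t=1}^T[Z-\kappa t]^+\le\psi(Z):=\min\{Z,Z^2/c\}.
\]
It therefore suffices to show that the average of $\E\psi(Z)$ over the blocks is at most $\Lambda\E Y^2/T$. There are two cases.

\emph{Case 1: $\E Y\le c/2$.} Let $U=[Z-c]^+$. Then $Z'\le Y+U$ by (\ref{carry}). Also $Z^2=U^2+2cU+\min\{Z,c\}^2$ and $c\psi(Z)=cU+\min\{Z,c\}^2$. Thus
\[
\E[Z'^2\mid Z]-Z^2\le\E Y^2+cU+U^2-Z^2=\E Y^2-c\psi(Z).
\]
Summing over the blocks, starting from $Z=0$, bounds the average of $\E\psi(Z)$ by $\E Y^2/(\kappa T)\le\Lambda\E Y^2/T$.

\emph{Case 2: $\E Y>c/2$.} Since $Y\le DT$, (\ref{carry}) gives
\[
[Z'-DT]^+\le\left[\,[Z-DT]^++S-c\,\right]^+ .
\]
Here $\E S\le0$ and $|S|\le DT$. By (\ref{king}),
\[
\E\psi(Z)\le\E Z\le DT+\frac{D^2T}{2\kappa}\le\frac{2D^2T}{\kappa}.
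\]
In this case $\E Y^2>\kappa^2T^2/4$, so the last quantity is at most $8D^2\E Y^2/(\kappa^3T)=\Lambda\E Y^2/T$. \hfill$\square$

\section*{Appendix B: Proof of Lemma \ref{lem:horizon}}
First, we make room for the extra input $5\kappa$. Choose a policy with $C_l\le\theta_l+\kappa$ for all $l\ge0$. Denote its actions by $(r',g')$ and its backlog by $x'$. Let $\varepsilon=10\kappa/\eta\le1$, and consider the mixed policy
\[
(r,g)=(1-\varepsilon)(r',g')+\varepsilon(r^\circ,g^\circ).
\]
Let $X$ be the vector of queues fed by its input $d+5\kappa$. Since
\[
d+5\kappa\le(1-\varepsilon)(a-r')+\varepsilon(a+\eta/2-r^\circ),
\]
we have $X\le x'+\varepsilon x^\circ$, where $x^\circ$ is fed by $a+\eta/2-r^\circ$. By (\ref{king}), $\E x_k^\circ\le4B^2/\eta$. Also $\varepsilon(4B^2/\eta+B)\le50\kappa B^2/\eta^2=\delta/2$. Hence the long-run average of $\E[\alpha_l\cdot X+g_l]$ is at most $\theta_l+\kappa+\delta/2$.

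Because $\alpha_0$ is positive, $\liminf_t\E\|X(t)\|_1<\infty$. We can therefore fix a large $t_0$ such that, for all $l$ and $k$,
\begin{equation}\label{t0}
\frac1{t_0}\sum_{u=1}^{t_0+2^J}\E[\alpha_l\cdot X(u)+g_l(u)]\le\theta_l+2\kappa+\frac\delta2,\qquad \E X_k(t_0)+2D\,2^J\le\kappa t_0 .
\end{equation}

Second, we define the block rule of length $T=2^j$. It draws $s$ uniformly from $\{0,\dots,t_0-1\}$ and simulates $s$ fictitious epochs of the mixed policy. It then continues that policy on the actual disturbances of the block. Given $s$, the block has the law of epochs $s+1,\dots,s+T$ of the mixed policy.

For each $t\le T$, the mean of $d^*_{jk}(t)+5\kappa$ is
\[
\frac1{t_0}\sum_{u=t}^{t_0+t-1}\E[d_k(u)+5\kappa]\le\frac{\E X_k(t_0)+2DT}{t_0}\le\kappa .
\]
This proves the first claim.

Finally, the queue $Y_k$ in the definition of $F(d^*_{jk}+5\kappa)$ starts empty. Hence $Y_k(t)\le\min\{X_k(s+t),DT\}$, and
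\[
\E F(d^*_{jk}+5\kappa)\le\frac1{t_0}\sum_{u=1}^{t_0+2^J}\E\left[X_k(u)+\Lambda2^{-j}\min\{X_k(u),D2^j\}^2\right].
\]
For every $x\ge0$, splitting the sum where $D2^j$ passes $x$ gives
\[
\sum_{j\ge1}2^{-j}\min\{x,D2^j\}^2\le2Dx+2Dx .
\]
After averaging over $j\le J$, the penalty term is thus at most $(4D\Lambda/J)X_k(u)\le\kappa X_k(u)$. Likewise $\E\av{g^*_{jl}}\le t_0^{-1}\sum_{u\le t_0+2^J}\E g_l(u)$. The second claim now follows from (\ref{t0}). \hfill$\square$

\section*{Appendix C: Proof of Lemma \ref{lem:flow}}
For $y\in\Y$, use $e(t)\le Y(t)-Y(t-1)$ and sum by parts:
\begin{align*}
y\cdot e&\le\sum_{t<T}Y(t)\big(y(t)-y(t+1)\big)+Y(T)y(T)\\
&\le\sum_{t\le T}Y(t)+[y(T)-1]^+Y(T)\ \le\ TF(e)+\pi(y).
\end{align*}
For the reverse inequality, set $y(T+1)=2\Lambda Y(T)$ and $y(t)=(1+y(t+1))\mathbf 1\{Y(t)>0\}$. Then $y(t)\le T+2\Lambda DT\le M$, so $y\in\Y$. All three inequalities above are equalities for this $y$. This proves (\ref{dual}).

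We turn to (\ref{regret}). The iterates are positive, because $\Y$ contains a positive vector and $y\log y$ has slope $-\infty$ at zero. The first-order optimality condition for (\ref{update}) gives, for all $y\in\Y$,
\[
\tau\big(y\cdot e^i-\pi(y)\big)-\KL(y\|y^i)\le\tau\big(y^{i+1}\cdot e^i-\pi(y^{i+1})\big)-\KL(y^{i+1}\|y^i)-\KL(y\|y^{i+1}).
\]
Maximizing over all nonnegative vectors in place of $y^{i+1}$, we get
\[
\tau y^{i+1}\cdot e^i-\KL(y^{i+1}\|y^i)\le\sum_ty^i(t)\big(\exp(\tau e^i(t))-1\big)\le\tau y^i\cdot(e^i+\kappa).
\]
The last step uses $\exp(u)-1\le u+u^2$ for $|u|\le1$, and $\tau D^2=\kappa$.

Sum over $i\le n$. Since $\pi(y^1)=0$, we have $\sum_i\pi(y^{i+1})\ge\sum_i\pi(y^i)$. Also $\KL(y\|y^1)\le\|y\|_1\log M+T$ and $\tau n\ge(\log M)/\kappa\ge1/\kappa$. Therefore
\[
y\cdot\bar e-\pi(y)\le\frac1n\sum_{i=1}^n\big(y^i\cdot(e^i+\kappa)-\pi(y^i)\big)+\kappa\|y\|_1+\kappa T .
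\]
Move $\kappa\|y\|_1$ to the left, maximize over $y\in\Y$, and apply (\ref{dual}). \hfill$\square$

\section*{Appendix D: Proof of Lemma \ref{lem:block}}
Run the two rules on the same disturbances, with independent seeds. Fix $i$ and $t$. The action $(r^*(t),g^*(t))$ lies in $\U(z(t))$, and the random bits of the solver are independent of this action and of the input of the solver. Hence
\begin{equation}\label{solver}
\E\left[w\cdot\big(d^i(t)-d^*(t)-\kappa\big)+\nu\cdot\big(g^i(t)-g^*(t)\big)\right]\le\kappa\|\nu\|_1,
\end{equation}
where $w_k=v_k+h_k\hat y_k^i(t)$.

We now replace $\hat y^i_k(t)$ by $y_k^i(t)$. Let $\mathcal F$ be generated by the first $t$ entries of the actual path of level $i-1$. Let $\mathcal G$ be generated by $\mathcal F$, the seed $\omega^i(t)$, and the seeds of $(r^*,g^*)$. These extra seeds are independent of the whole path of level $i-1$, which determines $y^i$. Thus
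\[
\E[y_k^i(t)\mid\mathcal G]=\E[y_k^i(t)\mid\mathcal F]=:\bar y .
\]
Given $\mathcal F$, the estimate $\hat y_k^i(t)$ is an average of $m$ independent variables in $[0,M]$ with mean $\bar y$. The difference $\Delta=d_k^i(t)-d_k^*(t)-\kappa$ is $\mathcal G$-measurable, and $|\Delta|\le3B$. Therefore
\[
\left|\E\big[(y_k^i(t)-\hat y_k^i(t))\Delta\big]\right|=\left|\E\big[(\bar y-\hat y_k^i(t))\Delta\big]\right|\le\frac{3BM}{\sqrt m}\le\kappa .
\]
Since $\|h\|_1\le\|\nu\|_1$, inequality (\ref{solver}) holds with $y^i$ in place of $\hat y^i$ and with $2\kappa\|\nu\|_1$ on the right.

Average this inequality over $t$, and add the same terms to both sides, to obtain
\begin{multline*}
\E\left[\sum_k\frac{h_k}{T}\big(y_k^i\cdot(d_k^i+4\kappa)-\pi(y_k^i)\big)+\nu\cdot\av{g^i}+v\cdot\av{d^i+3\kappa}\right]\\
\le\E\left[\sum_k\frac{h_k}{T}\big(y_k^i\cdot(d_k^*+5\kappa)-\pi(y_k^i)\big)+\nu\cdot\av{g^*}+v\cdot\av{d^*+4\kappa}\right]+2\kappa\|\nu\|_1 .
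\end{multline*}
By (\ref{dual}), the sum over $k$ on the right is at most $\sum_kh_kF(d^*_k+5\kappa)$. Now average over $i$. By (\ref{regret}), applied on each sample path with $e^i=d_k^i+3\kappa$, the averaged sum on the left is at least $\sum_kh_k(F(d_k+2\kappa)-\kappa)$. The lemma follows. \hfill$\square$

\section*{Appendix E: Proof of Theorem \ref{thm:main}}
First, we analyze the offline stage. Let $c_l^s$ and $f^s$ be the conditional means of $\hat c_l^s$ and $\hat f^s$ given the earlier iterations. Apply Lemma \ref{lem:block} at each length $2^j$, with the block rules of Lemma \ref{lem:horizon}, and average over $j$. The costs bounded in Lemma \ref{lem:horizon} are also at most $DM+B\le\Gamma$, and the drift terms of those rules are nonpositive. By the choice of the multipliers in Step 1,
\begin{equation}\label{lagr}
c_0^s+V\rho^s\cdot f^s\le b_0 .
\end{equation}

All entries of $\hat f^s$ lie in $[-2\Gamma,2\Gamma]$. The regret bound for exponential weights \cite[Theorem 2.2]{CBL} gives, for each $e\in\mathcal E$,
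\[
\frac1{N_0}\sum_s\big(\hat f_e^s-\rho^s\cdot\hat f^s\big)\le4\Gamma\sqrt{\frac{\log|\mathcal E|}{2N_0}} .
\]
Each summand lies in an interval of length $8\Gamma$. By the Hoeffding--Azuma inequality and a union bound, with probability at least $1-\xi$ we have, for all $e$,
\[
\frac1{N_0}\sum_s\big(f_e^s-\rho^s\cdot f^s\big)\le12\Gamma\sqrt{\frac{\log(|\mathcal E|/\xi)}{2N_0}}\le\frac\kappa V .
\]
Fix an offline outcome in this event, and let $\bar c_l$ and $\bar f_e$ denote averages over $s$. With (\ref{lagr}), we get
\[
\bar c_0+V\bar f_e\le b_0+\kappa\le2\Gamma\qquad\text{for all }e\in\mathcal E .
\]
The dummy index gives $\bar c_0\le b_0+\kappa$. Since $\bar c_0\ge0$, every index has $\bar f_e\le2\Gamma/V=\kappa/J$. Thus
\begin{equation}\label{offline}
\bar c_l\le b_l+\kappa\quad(0\le l\le L),\qquad J\bar f_{(j,k)}\le\kappa\quad\text{for all }j,k .
\end{equation}

Second, we analyze the online stage. Controller $j$, including its draw of $s$, repeats one block rule independently. By (\ref{offline}), this rule has $\E\av{d_{jk}+2\kappa}\le0$ for every $k$. Lemma \ref{lem:stitch} therefore bounds each backlog $x_{jk}$ that controller $j$ would produce alone. By subadditivity, the actual backlog satisfies $x_k\le\frac1J\sum_jx_{jk}$. Since $\kappa\le\delta/100$,
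\[
C_l(\Omega)\le\bar c_l+\kappa\le\theta_l^++5\kappa\le(1+\delta)\theta_l+\delta .
\]

Finally, we count operations. Let $\mathcal N_i$ be the number of solver calls needed to evaluate rounds $1,\dots,i$ on one complete path. Then $\mathcal N_0=0$ and
\[
\mathcal N_i\le\mathcal N_{i-1}+T(m\mathcal N_{i-1}+1),\qquad\text{so}\qquad \mathcal N_n\le(1+mT)^n .
\]
One online epoch, or one offline iteration, uses at most $J(1+m2^J)^n$ calls. The samples, and the updates and arithmetic operations at one queue, obey the same recursion with an additive term polynomial in $m$, $n$ and $T$. The vectors $h$ are computed and stored offline.

The numbers $J$, $n$ and $\log m$ are bounded by polynomials in $B/(\delta\eta)$, and $N_0\le\exp(\poly(B/(\delta\eta)))\log((K+L+1)/\xi)$. This gives the stated bounds for a suitable $N$. On every path of the recursion, a call of round $i$ depends only on calls of earlier rounds. Hence all calls of one round can be made in parallel. The only actual disturbances used are those of the current blocks, whose lengths are at most $2^J\le N$. \hfill$\square$

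\section*{Appendix F: Proof of Theorem \ref{thm:nec}}
In all three instances, each epoch is \emph{busy} with probability $p\le1/4$, independently of the others. Every other epoch has no arrivals and offers a single action, of zero cost. Let $\iota(t)$ be the indicator that epoch $t$ is busy, and let $Q(t)=[Q(t-1)+2\iota(t)-1]^+$ with $Q(0)=0$. The stationary law of $Q$ is geometric with mean $p/(1-2p)$, so
\begin{equation}\label{clear}
\E[Q(t)-\iota(t)]\le4p^2 .
\end{equation}

\emph{Part 1.} Let $p=\sqrt\delta$ and $\alpha_0=w$. In a busy epoch, $a_k=B$, and the actions are those of the NUM problem, with scalar cost $\nu\cdot g$. In the other epochs $r_k=2B$. The slack is at least $2B(1-2p)\ge1$.

Put $\phi(r,g)=w\cdot(B-r)+\nu\cdot g$, and let $\phi^*\le2B$ be its infimum. Minimizing $\phi$ is the NUM problem. In a busy epoch $x(t)\ge B-r(t)$, so every policy has $C_0\ge p\bar\phi$, where $\bar\phi$ is the upper long-run average of $\E[\phi\mid\text{busy}]$.

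A policy that always uses the same $r$ in busy epochs has
\[
x(t)\le\iota(t)(B-r)+2B\big(Q(t)-\iota(t)\big).
\]
By (\ref{clear}), $\theta_0\le p\phi^*+8Bp^2\le B$. Hence (\ref{guar}) implies $\bar\phi\le\phi^*+8Bp+2B\delta/p=\phi^*+10B\sqrt\delta$.

\emph{Part 2.} Given a graph, create queues $(e,0)$ and $(e,1)$ for each edge $e$. Let $\alpha_0$ be uniform with sum one, and let $g=0$. In a busy epoch every queue receives one unit. An action labels each vertex $0$ or $1$, and $r_{(e,s)}$ is the number of endpoints of $e$ with label $s$. In the other epochs $r=1$. The slack is at least $1-2p\ge1/2$, and the NUM problem separates over the vertices.

In a busy epoch, $\alpha_0\cdot[1-r]^+$ is half the fraction of uncut edges. Under every policy,
\[
\iota(t)[1-r(t)]^+\le x(t)\le\iota(t)[1-r(t)]^++Q(t)-\iota(t).
\]
If $u^*$ is the least possible fraction of uncut edges, then $0\le\theta_0-pu^*/2\le4p^2$. An estimate of $\theta_0$ within $p^2$ thus determines $u^*$ within $10p$. For a small constant $p$ this is NP-hard, because a maximum cut contains at least half the edges and its size is NP-hard to approximate within any constant ratio above $16/17$ \cite{Hastad}.

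\emph{Part 3.} Let $p=1/10$, $q=1/(120\ell)$, $\alpha_{0k}=1/K$ and $g=0$. In a busy epoch $a_k=1+\zeta_k$, where the $\zeta_k$ are independent, equal $1$ or $-1$ with probability $q$ each, and are otherwise zero. Agent $k$ chooses a flow $u_k\in[-1,1]$ to queue $k+1$, and $r_k=1+u_k-u_{k-1}$. In the other epochs $r=1$. Zero flows give slack $1-p$, and $u_k=\mathrm{sign}(w_k-w_{k+1})$ solves the NUM problem.

Consider a busy epoch of a policy with radius $\ell$, and condition on the past and on the random bits. Let $u^\circ$ be the flows chosen when $\zeta=0$. Call $k$ \emph{isolated} if $\zeta_k=1$ and all other $\zeta_j$ within distance $2\ell+1$ are zero. For an isolated $k$, the flows at $k\pm(\ell+1)$ agree with $u^\circ$, so
\[
\sum_{j=k-\ell}^{k+\ell+1}x_j(t)\ge1+u^\circ_{k-\ell-1}-u^\circ_{k+\ell+1}.
\]
These windows are disjoint for distinct isolated sites. Each site is isolated with the same probability $q(1-2q)^{4\ell+2}\ge0.9q$. When we take expectations and sum around the cycle, the terms in $u^\circ$ cancel. Hence $C_0\ge0.9pq$.

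A centralized policy can forward each surplus unit to the next site clockwise with $\zeta\ne0$, whenever that site has $\zeta=-1$. The paths used are disjoint. A given surplus is removed with probability $\frac12(1-(1-2q)^{K-1})\ge0.4$. Each queue then has net input $1$ with some probability $p'\le0.6pq$, net input $-1$ with probability $1-p$, and net input $0$ otherwise. Its stationary mean is $p'/(1-p-p')\le0.7pq$. Thus $\theta_0\le0.7pq$, and the gap is at least $0.2pq=1/(6000\ell)$. \hfill$\square$

\section*{Appendix G: Proofs of Corollaries \ref{cor:plane} and \ref{cor:weak}}
\emph{Normalization.} Rates and powers are bounded, so Assumption \ref{as:slack} holds with a constant independent of $K$. For (\ref{obj}), put $Z=\sum_k(\beta_k/\lambda_k+\gamma_k)\le2B\sum_k\beta_k$. Take $\alpha_{0k}=\beta_k/(\lambda_kZ)$, and let $g_0$ be the $\gamma$-weighted power divided by $Z$. Then (\ref{obj}) equals $\sum_k\beta_k+ZC_0$. (The long-run averages of the individual terms exist under our policy, since each queue is driven by inputs that are i.i.d.\ over periods of length $2^J$. For other policies, (\ref{obj}) is at least this expression.)

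For per-pair targets, take $\alpha_0$ uniform and $g_0=0$, with the $2K$ constraints $\bar x_k\le\lambda_k(W_k^*-1)$ and $\bar p_k\le p_k^*$. In both cases, Theorem \ref{thm:main} with accuracy $\delta/(2B)$ gives the claimed performance. In both cases $\nu\cdot g$ is a linear price on the powers, of total weight at most $\|\nu\|_1$. It remains to construct the solvers.

\emph{Solver for Corollary \ref{cor:plane}.} Partition the plane by a uniformly shifted square grid of side $\ell$, and ignore interference between different cells. This can only increase the rates, and the NUM problem then separates over the cells and their fading states.

The rate $\log(1+S/(1+I))$ is $1$-Lipschitz in each of $S,I\ge0$. Restoring the ignored interference therefore lowers $R_k$ by at most $\Delta_k=P\sum_j\sigma_{kj}$, where the sum is over the pairs outside the cell of $k$. Two pairs are separated with probability at most $\min\{1,2|o_k-o_j|/\ell\}$. With $s=\min\{1,(\chi-2)/2\}$, the density bound gives
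\[
\E\Delta_k\le Pc\,(2/\ell)^s\sum_j(1+|o_k-o_j|)^{s-\chi}=O(\ell^{-s}).
\]
Choose $\ell=\poly(1/\kappa)$ so that $\E\Delta_k\le\kappa/2$.

Within a cell, quantize each $|H_{kj}|^2$ to $\poly(1/\varepsilon)$ values with mean absolute error at most $\varepsilon$, and restrict the powers to a grid of mesh $\varepsilon$. The sums $\sum_j\sigma_{kj}$ are bounded. By the same Lipschitz property, each mean rate and mean power changes by at most $C\varepsilon$, for a constant $C$ and uniformly over power rules.

Solve the quantized problem by enumeration in each quantized fading state. Report $r_k=[\tilde R_k-C\varepsilon-\Delta_k]^+$, where $\tilde R_k$ is the computed mean rate. The resulting power rule delivers at least this service. For $\varepsilon$ a small enough multiple of $\kappa$, this is a $\kappa$-solver. A cell has $O(\ell^2)$ pairs, so the work per cell is $\exp(\poly(1/\kappa))$. Over $n$ rounds, information travels a distance $O(n\ell)$.

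\emph{Solver for Corollary \ref{cor:weak}.} Let $G$ be the matrix of cross gains, with zero diagonal. Time sharing does not increase a linear objective. After rescaling $w$ by $Z$, we must therefore maximize $w\cdot R-\gamma\cdot p$ over single power vectors.

For $R\in[0,c]^K$, let $U(R)$ be the diagonal matrix with entries $(e^{R_k}-1)/G_{kk}\le ce^c$. Suppose $\epsilon ce^c\le1/2$. By the Neumann series, the componentwise least power vector that achieves $R$ is $p=U(R)(1+I)$, where $I=Gp$. It satisfies $I\in[0,1]^K$, and hence $p_k\le P$. Differentiation gives
\[
\frac{\partial(\gamma\cdot p)}{\partial R_k}=\frac{e^{R_k}q_k(1+I_k)}{G_{kk}},\qquad\text{where}\quad q=\gamma+G^{\mathsf T}U(R)q\in[1/c,2c]^K .
\]
By the first-order conditions, every maximizer gives a fixed point of the map
\[
(I,q)\mapsto\left(GU(R)(1+I),\ \gamma+G^{\mathsf T}U(R)q\right),\qquad R_k=\min\left\{c,\left[\log\frac{w_kG_{kk}}{q_k(1+I_k)}\right]^+\right\}.
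\]
This map sends $[0,1]^K\times[1/c,2c]^K$ into itself. On this box $R$ is Lipschitz in $(I,q)$, uniformly in $w$. The map is therefore $C(c)\epsilon$-Lipschitz in the maximum norm, and is a contraction with factor $1/2$ when $\epsilon\le\epsilon_0(c)$. Its unique fixed point gives the global maximizer.

Each iteration is one exchange between interfering pairs. After $O(\log(1/\kappa))$ iterations, the powers $U(R)(1+I)$ and the rates they deliver are within $\kappa$ of the optimal ones in every coordinate. One further exchange computes these rates. This is a $\kappa$-solver, and Corollary \ref{cor:dist} applies. \hfill$\square$

\end{document}
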